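# SHUFFLED ASYNCHRONOUS SOR FOR THE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM: THE FULL RELAXATION INTERVAL UNDER AN ORDER-OPTIMAL DELAY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze asynchronous parallel successive overrelaxation (SOR) for the symmetric positive semidefinite linear complementarity problem, when each sweep takes at least half of the $n$ components in a fresh random order. Let $\Lambda$ and $\mu$ be the largest and smallest eigenvalues of the matrix scaled to unit diagonal. Fix any relaxation factor in $(0,2)$. Suppose that the timing is independent of the order, and that each delay is at most a small multiple of $R/\Lambda$, where $R$ is the number of components not yet started. Then the iterates converge almost surely and linearly on every solvable problem, without diagonal dominance. If $\mu>0$, then $O((1/\mu+\log\Lambda)\log(1/\varepsilon))$ sweeps reduce the expected objective error by a factor $\varepsilon$. A variant that discards late updates attains this count on a number of processors of order $n/\Lambda$, with arbitrary order-independent speeds. The delay bound is optimal in the worst case up to a constant factor. If the timing may depend on the components already started, it suffices to divide the delay bound by $O(\log n)$.

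**Key Words:** Linear complementarity, asynchronous algorithm, successive overrelaxation, random permutation, linear speedup

**Abbreviated Title:** Shuffled Asynchronous SOR

## 1. Introduction

De Leone and Mangasarian [6] proposed an asynchronous SOR algorithm for the symmetric linear complementarity problem. Each sweep relaxes every component once, in an arbitrary order, and each processor uses whatever values have been completed. Without line search their theorem needs $\omega<2/\|M\|_\infty$ for a matrix $M$ with unit diagonal. This gives $(0,1]$ on the class of strictly diagonally dominant matrices, and can give much less outside it. Their experiments suggested that more is true. With $\omega=1.8$ the serial method took 192 sweeps, and the asynchronous methods took 192 to 196 on up to 13 processors, while the synchronous method failed on 10. We ask how many processors asynchronous SOR can use on a general positive semidefinite matrix while keeping the relaxation interval and the speed of the serial method. We answer this by choosing the arbitrary permutation of [6] at random.

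Most later work samples components independently, with replacement. In that setting the serial method needs $O(\mu^{-1}\log(1/\varepsilon))$ passes [18], and synchronous batches of size of order $n/\Lambda$ are possible [3]. For asynchronous linear solvers, delays of order $n/\|M\|_\infty$ are allowed in [2]; see also [4]. For constrained problems Liu and Wright [12] allow delays of order up to $n^{1/4}$. Cheung, Cole and Tao [5] reach $\sqrt n/\max_j\|M_j\|$, for more general objectives and a more general model of reading than ours. Both $\|M\|_\infty$ and $\sqrt n\max_j\|M_j\|$ are at least $\Lambda$, and both can exceed it by a factor of order $\sqrt n$. Longer delays are allowed in [7], but for gradient steps of order $1/\Lambda$.

Implementations often use shuffled sweeps instead [13], and these analyses do not cover them. The deterministic theory does, but with a step inversely proportional to the delay [20]. Shuffled sweeps are delicate even on one processor. For general linear systems Oswald and Zhou [17] obtain $O(\Lambda^2\mu^{-1}\log(1/\varepsilon))$ sweeps at fixed $\omega$, and sharper results are known for special classes of matrices [10, 11]. A fixed order can be slower than random sampling by a factor of order $n^2$ [21].

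Our results are as follows. Theorem 2.5 shows that an asynchronous shuffled sweep reproduces the serial sweep in the same order up to a small relative error. The hypothesis is the delay bound (2.4), which is of order $n/\Lambda$ for most of a sweep and tapers near the end of a full sweep. Theorem 2.8, the main result, gives convergence for every $\omega\in(0,2)$ under such a bound. Its sweep count has the order known for serial sampling with replacement, apart from the addition of $\log\Lambda$ to $1/\mu$. We know of no earlier bound of this order for projected shuffled sweeps, even on one processor. Corollaries 2.9 and 2.10 give two implementations on $k$ processors. We have not optimized the constants, which are too large to account numerically for the runs in [6].

Section 3 shows that the order $n/\Lambda$ is optimal, and that the synchronous method tested in [6] can be unstable on three processors where ours tolerates a number proportional to $n$. It also shows that the taper cannot be dropped when the timing may depend on the components.

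Our notation is as follows. The scalar product is $xy$, the 2-norm is $\|x\|$, and $\|x\|_M=(xMx)^{1/2}$. We write $x_+$ for the positive part of $x$, $M_j$ for row $j$ of $M$, $e_j$ for the $j$th unit vector and $\mathbf 1$ for the vector of ones. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $E$ denotes expectation.

## 2. Shuffled Asynchronous Successive Overrelaxation Algorithms

Consider the problem

$$Mz+q\ge0,\quad z\ge0,\quad z(Mz+q)=0,\tag{2.1}$$

where $M\in R^{n\times n}$, $n\ge2$, is symmetric positive semidefinite with positive diagonal $D$. We assume that the solution set $Z^*$ is nonempty. It is the set of minimizers of

$$f(z):=\tfrac12zMz+qz\quad\text{over } z\ge0.\tag{2.2}$$

Put $\Delta(z):=f(z)-\min_{y\ge0}f(y)$. SOR is invariant under the change of variable $z\to D^{1/2}z$, so we take $D=I$. The largest eigenvalue $\Lambda$ of $M$ then lies in $[1,n]$. Throughout, $0<\omega<2$.

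**2.1 Shuffled Asynchronous SOR Algorithm** Let $z^0\ge0$. Given $z=z^i$, choose a sweep length $m$ with $n/2\le m\le n$. Then draw a uniformly random permutation $\pi$ of $\{1,\dots,n\}$, independent of the past. For $t=1,\dots,m$, update $t$ computes

$$u_t=(Mz+q)_{\pi_t}+\sum_{s<t,\ s\notin C_t}M_{\pi_t\pi_s}d_s,\qquad d_t=(z_{\pi_t}-\omega u_t)_+-z_{\pi_t},\tag{2.3}$$

where $C_t\subset\{1,\dots,t-1\}$ is the set of earlier updates that it misses. Set $z^{i+1}=z+\sum_{t\le m}d_te_{\pi_t}$.

**2.2 Remark** Updates are numbered in the order in which they start, as in [14]. Take $m=n$, and let $C_t$ consist of the updates still in progress when update $t$ starts. Then (2.3) is Algorithm 2.1 of [6], with $E^i=I$ and the substitution operator defined there. Taking every $C_t$ empty gives serial SOR.

**2.3 Definition** Condition on the previous sweeps and on any randomness in the timing that is independent of $\pi$. The schedule $(C_t)$ is **nonanticipating** if each $C_t$ is then a function of $\pi_1,\dots,\pi_{t-1}$. It is **oblivious** if it does not depend on $\pi$. For $0<\theta\le1$, it is **$\theta$-admissible** if it is nonanticipating and

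$$s\in C_t\ \Longrightarrow\ t-s\le\theta\,\frac{n-t+1}{\Lambda}.\tag{2.4}$$

We put $\Gamma:=6$ for oblivious schedules, and $\Gamma:=\min\{\Lambda,\ 18+6\ln n\}$ for general nonanticipating ones.

In a nonanticipating schedule the duration of an update may depend on its row and on all values computed so far. If $m\le3n/4$, condition (2.4) holds whenever all delays are at most $\theta n/(4\Lambda)$.

We first study a single sweep. Let $E_t$ denote expectation given $\pi_1,\dots,\pi_t$, and put

$$a_t:=M^{1/2}e_{\pi_t},\qquad \rho_t:=\Lambda/(n-t+1).$$

The $a_t$ are unit vectors with $a_sa_t=M_{\pi_s\pi_t}$ and $\sum_{t\le n}a_ta_t^T=M$. Since $\pi_t$ is uniform on the remaining indices,

$$E_{t-1}\,a_ta_t^T\preceq\rho_tI.\tag{2.5}$$

**2.4 Lemma** Let $W$ be an interval of positions with $\sum_{s\in W}\rho_s\le1$, and let each $c_s$ be a real function of $\pi_1,\dots,\pi_s$. Put $V=E\sum_{s\in W}c_s^2$. Then

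(a) $E\big\|\sum_{s\in W}c_sa_s\big\|^2\le6V$;

(b) $E\max_{C\subset W}\big\|\sum_{s\in C}c_sa_s\big\|^2\le\min\{\Lambda,\ 18+6\ln n\}\,V$.

**Proof** All indices range over $W$.

(a) Let $p^r=\sum_{s\le r}c_sa_s$ and $X=\max_rE\|p^r\|^2$. We have
$$\|p^r\|^2=\sum_{s\le r}\big(c_s^2+2c_s\,(a_sp^{s-1})\big),$$
and $E(a_sp^{s-1})^2\le\rho_sX$ by (2.5). The Cauchy–Schwarz inequality gives $X\le V+2\sqrt{VX}$. Hence $X\le(1+\sqrt2)^2V\le6V$.

(b) The bound $\Lambda V$ holds because the indices $\pi_s$ are distinct. For the other bound, let $\lambda_s$ be the largest eigenvalue of $\sum_{r\ge s}a_ra_r^T$. As in [1], we use the Golden–Thompson inequality $\operatorname{tr}\exp(Y+Y')\le\operatorname{tr}(\exp Y\exp Y')$ for symmetric matrices. Since $\exp(a_ra_r^T)=I+(e-1)a_ra_r^T$, it gives
$$E_{r-1}\operatorname{tr}\exp(Y+a_ra_r^T)\le(1+2\rho_r)\operatorname{tr}\exp Y$$
whenever $Y$ is determined by $\pi_1,\dots,\pi_{r-1}$. Starting from $\operatorname{tr}\exp(a_sa_s^T)\le en$, we obtain $E_s\exp\lambda_s\le\exp\kappa$, where $\kappa:=3+\ln n$. So the conditional probability that $\lambda_s>\kappa+x$ is at most $e^{-x}$. The weights $\nu_s:=(\lambda_s+\kappa)^2/\kappa$ therefore satisfy
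$$E_s\nu_s\le(4\kappa^2+4\kappa+2)/\kappa\le6\kappa.$$

Since $\lambda_s$ is nonincreasing in $s$, we have $\sum_{s:\lambda_s\le x}a_sa_s^T\preceq xI$ for all $x\ge0$. Thus
$$\sum_s\frac{a_sa_s^T}{\nu_s}=\int_0^\infty\frac{2\kappa}{(x+\kappa)^3}\sum_{s:\lambda_s\le x}a_sa_s^T\,dx\preceq\Big(\int_0^\infty\frac{2\kappa x\,dx}{(x+\kappa)^3}\Big)I=I.$$
By the Cauchy–Schwarz inequality, $\|\sum_{s\in C}c_sa_s\|^2\le\sum_s\nu_sc_s^2$ for every $C$. The right side has expectation at most $6\kappa V$. $\blacksquare$

Define
$$x^t:=\sum_{s\le t}d_se_{\pi_s},\qquad w^t:=M(z+x^t)+q,\qquad \xi_t:=\sum_{s\in C_t}M_{\pi_t\pi_s}d_s,\qquad S^2:=E\sum_{t\le m}d_t^2.$$
Thus $w^{t-1}_{\pi_t}=u_t+\xi_t$, and $\xi_t$ is the error caused by asynchrony. A bar marks the corresponding quantities for the serial sweep with the same $z$ and $\pi$.

Put $\varphi_j(u):=\max\{-z_j,-\omega u\}$, so that $d_t=\varphi_{\pi_t}(u_t)$. This function is nonincreasing and $\omega$-Lipschitz, and hence

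$$(\varphi_j(u)-\varphi_j(v))(u-v)\le-\omega^{-1}(\varphi_j(u)-\varphi_j(v))^2.\tag{2.6}$$

**2.5 Comparison Theorem** Let the schedule be $\theta$-admissible, and put $\eta:=\sqrt{\Gamma\theta}$ and $\gamma:=1/\omega-1/2$. Then

$$E\sum_{t\le m}\xi_t^2\le\eta^2S^2,\tag{2.7}$$

and for every $t\le m$,

$$E\|x^t-\bar x^t\|^2\le\frac{\eta^2}{\gamma^2}S^2,\qquad E\|x^t-\bar x^t\|_M^2\le\frac{\eta^2}{2\gamma}S^2.\tag{2.8}$$

**Proof** Let $W_t=\{s<t:(t-s)\rho_t\le\theta\}$, which contains $C_t$. Since $\rho_t$ increases with $t$,
$$\sum_{s\in W_t}\rho_s\le\theta\ \text{ for each } t,\qquad\sum_{t:\,s\in W_t}\rho_t\le\theta\ \text{ for each } s.$$
The vector $p=\sum_{s\in C_t}d_sa_s$ is determined by $\pi_1,\dots,\pi_{t-1}$, and $\xi_t=a_tp$. By (2.5) and Lemma 2.4,
$$E\xi_t^2\le\rho_tE\|p\|^2\le\Gamma\rho_t\sum_{s\in W_t}Ed_s^2.$$
For an oblivious schedule we have used part (a), with $c_s=d_s$ on $C_t$ and $c_s=0$ elsewhere. Otherwise we have used part (b). Summing over $t$ gives (2.7).

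Let $h_s=d_s-\bar d_s$. Then $u_s-\bar u_s=\sum_{r<s}M_{\pi_s\pi_r}h_r-\xi_s$, so (2.6) gives
$$\omega^{-1}h_s^2+h_s\sum_{r<s}M_{\pi_s\pi_r}h_r\le\xi_sh_s.$$
Sum over $s\le t$ and write $H=x^t-\bar x^t$. This yields
$$\gamma\|H\|^2+\tfrac12\|H\|_M^2\le\|\xi\|\,\|H\|.$$
Hence $\|H\|\le\|\xi\|/\gamma$ and $\|H\|_M^2\le\|\xi\|^2/(2\gamma)$. Now apply (2.7). $\blacksquare$

From here on we assume that the schedule is $\theta$-admissible with

$$\theta\le\frac{(2-\omega)^2}{64\,\Gamma}.\tag{2.9}$$

Then $\eta\le(2-\omega)/8$, and consequently

$$\eta\le\tfrac14,\qquad\omega\eta\le\tfrac18,\qquad\eta/\gamma\le\tfrac12,\qquad\eta^2/(2\gamma)\le\tfrac1{16}.\tag{2.10}$$

Under sampling with replacement, the next component gives an unbiased sample of the residual. Under a permutation it does not. The next lemma bounds the bias by the length of the step, with no factor depending on $M$. The exchange argument in its proof comes from the stability analysis of stochastic gradient methods [8, 16]. It applies to projected SOR because no component is visited twice in a sweep, so that the functions $\varphi_j$ stay fixed.

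**2.6 Lemma** For every fixed $b\in R^n$ and $1\le t\le\lceil n/2\rceil$,
$$\big|E\,(bw^{t-1})-nE\,(b_{\pi_t}w^{t-1}_{\pi_t})\big|\le2.4\,\|b\|\,S.$$

**Proof** Write $w^{t-1}=w^0+M\bar x^{t-1}+MH$ with $H=x^{t-1}-\bar x^{t-1}$. The term $w^0$ contributes nothing to the difference.

For the second term, note that the serial sweep applies the maps $T_j(x)=x+\varphi_j(w^0_j+M_jx)e_j$ in the order $\pi$. Given $x$ and $x'$, let $c$ be the difference of the two values of $\varphi_j$. By (2.6),
$$\|T_j(x)-T_j(x')\|_M^2=\|x-x'\|_M^2+2cM_j(x-x')+c^2\le\|x-x'\|_M^2.$$
Put $Y_s=E\,(b_{\pi_s}M_{\pi_s}\bar x^{t-1})$ for $s\le n$. Then $\sum_sY_s=E\,(bM\bar x^{t-1})$, and $Y_s=Y_t$ for $s\ge t$.

For $s<t$, let $\pi'$ be $\pi$ with positions $s$ and $t$ exchanged, and mark its serial sweep by primes. The two sweeps agree before position $s$ and apply the same maps at positions $s+1,\dots,t-1$. Hence for every $j$,
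$$|M_j(\bar x^{t-1}-\bar x'^{\,t-1})|\le\|\bar x^{t-1}-\bar x'^{\,t-1}\|_M\le|\bar d_s|+|\bar d'_s|.$$
Since $\pi'$ is uniform and $\pi'_t=\pi_s$, we have $Y_t=E\,(b_{\pi_s}M_{\pi_s}\bar x'^{\,t-1})$. Therefore $|Y_s-Y_t|\le2n^{-1/2}\|b\|(E\bar d_s^2)^{1/2}$. Using $t-1\le n/2$, (2.8) and (2.10), we get
$$\Big|\sum_sY_s-nY_t\Big|\le\sqrt2\,\|b\|\,(E\|\bar x^m\|^2)^{1/2}\le\tfrac32\sqrt2\,\|b\|S.$$

For the third term, $H$ is determined by $\pi_1,\dots,\pi_{t-1}$. So
$$nE_{t-1}(b_{\pi_t}M_{\pi_t}H)=\hat bMH,\qquad\text{where }\ \hat b:=\frac n{n-t+1}\sum_{s=t}^nb_{\pi_s}e_{\pi_s}.$$
The variance formula for sampling without replacement, together with $\|e_j\|_M=1$ and $t-1\le(n-1)/2$, gives
$$E\|\hat b-b\|_M^2\le\frac{n(t-1)}{(n-t+1)(n-1)}\|b\|^2\le\|b\|^2.$$
By (2.8) and (2.10), $|E\,((\hat b-b)MH)|\le\|b\|S/4$. Finally $\frac32\sqrt2+\frac14<2.4$. $\blacksquare$

We measure the progress of an update by
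$$\psi_j(u):=\max_{c\ge-z_j}\Big(-uc-\frac{c^2}{2\omega}\Big)\ge0.$$
The maximum is attained at $c=\varphi_j(u)$, and $\psi_j'=-\varphi_j$. For $b_j\ge-z_j$ and $0<\sigma\le1$ we have

$$\varphi_j(u)^2\le2\omega\psi_j(u),\qquad\varphi_j(u)(u-v)\le\psi_j(v),\qquad-ub_j\le\frac{\psi_j(u)}\sigma+\frac{\sigma b_j^2}{2\omega}.\tag{2.11}$$

The first inequality follows from strong concavity by comparison with $c=0$. The second follows by taking $c=\varphi_j(u)$ in $\psi_j(v)$, and the third by taking $c=\sigma b_j$ in $\psi_j(u)$. The first also shows that $\sqrt{\psi_j}$ is Lipschitz with constant $\sqrt{\omega/2}$.

Put $\Psi:=E\sum_{t\le m}\psi_{\pi_t}(u_t)$ and $\alpha_t:=E\psi_{\pi_t}(w^{t-1}_{\pi_t})$. By (2.7), (2.10) and (2.11),

$$S^2\le2\omega\Psi,\qquad\sum_{t\le m}\alpha_t\le\big(\sqrt\Psi+\sqrt{\omega/2}\,\eta S\big)^2\le(1+\omega\eta)^2\Psi\le\tfrac32\Psi.\tag{2.12}$$

The direct bound on $E\|x^t\|_M^2$ is $\Lambda S^2$. At a suitable position, the next lemma replaces $\Lambda$ by its logarithm. Comparing with an earlier iterate through convexity is a device used in [19].

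**2.7 Lemma** There is a position $t\le\lceil n/2\rceil$ such that
$$n\alpha_t\le6\Psi\qquad\text{and}\qquad E\|x^{t-1}\|_M^2\le40\log_2(4\Lambda)\,\Psi.$$

**Proof** For $s\le t$, the second inequality of (2.11) gives
$$\begin{aligned}\|x^{t-1}-x^{s-1}\|_M^2&=\sum_{r=s}^{t-1}\Big(d_r^2+2d_r\big(u_r+\xi_r-w^{s-1}_{\pi_r}\big)\Big)\\&\le\sum_{r=s}^{t-1}\Big(d_r^2+2|d_r\xi_r|+2\psi_{\pi_r}(w^{s-1}_{\pi_r})\Big).\end{aligned}$$
Given $\pi_1,\dots,\pi_{s-1}$, the vector $w^{s-1}$ is fixed and $\pi_r$ has the same law as $\pi_s$. Hence

$$E\|x^{t-1}-x^{s-1}\|_M^2\le\sum_{r=s}^{t-1}E(d_r^2+2|d_r\xi_r|)+2(t-s)\alpha_s.\tag{2.13}$$

Let $m_0=\lceil n/2\rceil$ and $m_{l+1}=\lfloor m_l/2\rfloor$. Let $\ell$ be the first index with $m_\ell-1\le n/(2\Lambda)$. Then $m_\ell\ge1$. Also $\ell+1\le\log_2(4\Lambda)$, because $m_l-1\le n/2^{l+1}$.

For $0\le l\le\ell$, let $A_l$ be the sum of the $\alpha_t$ over $m_{l+1}<t\le m_l$, and let $t_l$ minimize $\alpha_t$ in that range. Then $\alpha_{t_l}\le2A_l/m_l$. In particular $n\alpha_{t_0}\le4A_0\le6\Psi$.

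Split $x^{t_0-1}$ into $\ell+1$ pieces: $x^{t_\ell-1}$, and the differences $x^{t_{l-1}-1}-x^{t_l-1}$ for $1\le l\le\ell$. Lemma 2.4(a) applies to the first piece, since $\sum_{r<t_\ell}\rho_r\le1$. To the others apply (2.13). Its last term is at most $8A_l$, since $t_{l-1}-t_l\le2m_l$. By (2.7) and (2.12), the expected squared $M$-norms of the pieces sum to at most
$$(6+2\eta)S^2+8\sum_lA_l\le26\Psi+12\Psi\le40\Psi.$$
The Cauchy–Schwarz inequality now proves the claim with $t=t_0$. $\blacksquare$

**2.8 Convergence Theorem** Let $M$ be symmetric positive semidefinite with unit diagonal, let (2.1) be solvable, and let $0<\omega<2$. Suppose that in every sweep of Algorithm 2.1 the schedule is $\theta$-admissible, with $\theta$ satisfying (2.9). For $0<\mu\le1$ put
$$r(\mu):=1-\frac{2-\omega}{480/(\omega\mu)+80\log_2(4\Lambda)}.$$

(a) If $\Delta(z^i)\ge\frac\mu2\operatorname{dist}(z^i,Z^*)^2$, then the expectation of $\Delta(z^{i+1})$ given the past is at most $r(\mu)\Delta(z^i)$.

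(b) If $M$ has smallest eigenvalue $\mu>0$, then $E\Delta(z^i)\le r(\mu)^i\Delta(z^0)$ for all $i$.

(c) In all cases, with probability one, $z^i$ converges R-linearly to a solution of (2.1).

**Proof** Write $z=z^i$. We have $f(z+x^t)-f(z+x^{t-1})=d_t(u_t+\xi_t)+d_t^2/2$ and $\psi_{\pi_t}(u_t)=-u_td_t-d_t^2/(2\omega)$. Summing over $t$ and using (2.7),
$$f(z)-Ef(z^{i+1})\ge\Psi+\Big(\frac1{2\omega}-\frac12-\eta\Big)S^2.$$
If the coefficient of $S^2$ is nonnegative, the right side is at least $\Psi$. Otherwise it is at least $(2-\omega-2\omega\eta)\Psi$ by (2.12). Since $\eta\le(2-\omega)/8$, in both cases

$$f(z)-Ef(z^{i+1})\ge\tfrac12(2-\omega)\Psi.\tag{2.14}$$

Let $y$ be the solution nearest to $z$, let $b=y-z$, and take $t$ from Lemma 2.7. Then
$$-bw^{t-1}=\Delta(z)+\tfrac12\|b\|_M^2-bMx^{t-1}\ge\Delta(z)-\tfrac12\|x^{t-1}\|_M^2.$$
On the other hand, Lemma 2.6 and the last inequality of (2.11) give, for $0<\sigma\le1$,
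$$-E\,(bw^{t-1})\le\frac{n\alpha_t}\sigma+\frac{\sigma\|b\|^2}{2\omega}+2.4\|b\|S.$$
By (2.12) and $\omega<2$, we have $2.4\|b\|S\le\sigma\|b\|^2/(2\omega)+24\Psi/\sigma$. Combining these estimates with Lemma 2.7 gives

$$\Delta(z)\le\Big(\frac{30}\sigma+20\log_2(4\Lambda)\Big)\Psi+\frac\sigma\omega\operatorname{dist}(z,Z^*)^2.\tag{2.15}$$

Under the hypothesis of (a), take $\sigma=\omega\mu/4$. The last term is then at most $\Delta(z)/2$, and (a) follows from (2.14) and (2.15).

Fix a solution $z^*$ and let $w^*=Mz^*+q$. For $z\ge0$,
$$\Delta(z)=w^*z+\tfrac12\|z-z^*\|_M^2,$$
and both terms are nonnegative. So (a) implies (b).

This identity also shows that $Z^*=\{z\ge0:\ w^*z=0,\ M^{1/2}(z-z^*)=0\}$. By Hoffman's theorem [9], the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Hence $\operatorname{dist}(z,Z^*)\le\text{const}\cdot(\Delta(z)+\Delta(z)^{1/2})$ for $z\ge0$. So for each $c>0$ there is $\mu_c\in(0,1]$ such that the hypothesis of (a) holds whenever $\Delta(z^i)\le c$.

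Let $\chi_i$ be the indicator of the event that $\Delta(z^0),\dots,\Delta(z^i)\le c$. By (a), $E(\chi_i\Delta(z^i))\le c\,r(\mu_c)^i$. By (2.12) and (2.14),
$$E\big(\chi_i\|z^{i+1}-z^i\|^2\big)\le\frac{4\omega}{2-\omega}\,c\,r(\mu_c)^i.$$
Thus $\sum_ir(\mu_c)^{-i/2}\chi_i\big(\Delta(z^i)+\|z^{i+1}-z^i\|^2\big)$ is finite almost surely. This proves (c) on the event $\sup_i\Delta(z^i)\le c$. By (2.14), $\Delta(z^i)$ is a nonnegative supermartingale, so it is bounded almost surely. Let $c$ run through the positive integers. $\blacksquare$

Parts (a) and (b) remain true if each sweep is followed by the line search of [6], which can only lower $f$.

Condition (2.4) can be enforced by waiting or by discarding. We take these in turn.

**2.9 Corollary for $k$ Processors with Waiting** Let $\theta$ satisfy (2.9), and let the duration of an update depend on $\pi$ only through its own component and those started before it. Start the next update as soon as one of the $k$ processors is free and (2.4) permits. Then Theorem 2.8 applies, with $\Gamma=6$ allowed if the durations are independent of $\pi$. If each update takes at most one unit of time, the updates of a sweep take total time at most
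$$1+\frac nk+\frac{2\Lambda}\theta(1+\ln n),\qquad\text{and at most }\ 1+\frac nk+\frac{3\Lambda}\theta\ \text{ if } m\le\frac{3n}4.$$

**Proof** The schedule is $\theta$-admissible by construction. Suppose that updates $1,\dots,t-1$ are finished, and put $R=n-t+1$ and $B(R)=\min\{k,\,1+\lfloor\theta R/(2\Lambda)\rfloor\}$. For $0\le j<B(R)$ we have $j\Lambda\le\theta(R-j)$. So the next $B(R)$ updates, or all that remain, can start at once, and they finish within one unit. Since $B$ is nondecreasing, the number of such rounds is at most $1+\sum_{R=n-m+1}^n1/B(R)$. Now use $1/B(R)\le1/k+2\Lambda/(\theta R)$. $\blacksquare$

For fixed $\omega$ and oblivious timing, the largest allowed $\theta$ thus gives time $O(n/k)$ per sweep for $k$ up to order $n/\Lambda$ when $m\le3n/4$. For full sweeps the same holds up to order $n/(\Lambda\log n)$.

Discarding late results, as is done for stochastic gradients in [15], removes all waiting and all restrictions on relative speed.

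**2.10 Corollary for $k$ Processors of Arbitrary Speeds** Let the durations of the updates be arbitrary but independent of the permutations, and let
$$k\le\frac{(2-\omega)^2}{6144}\cdot\frac n\Lambda.$$
In each sweep hand the first $m'=\lceil3n/4\rceil$ entries of a random permutation to the processors as they become free. End the sweep when the last of these is handed out. Discard update $s$ if it is unfinished when update $s+4k+1$ starts or when the sweep ends. Then the conclusions of Theorem 2.8 hold.

**Proof** At each start at most $k-1$ other updates are in progress. An update discarded by the first rule was in progress at more than $4k$ starts, so there are at most $m'/4$ of these. The second rule discards at most $k\le n/16$ more. Hence at least $9n/16-n/16=n/2$ updates survive.

The surviving positions are independent of the permutation, so their components are distributed as an initial segment of a uniform permutation. After renumbering, every delay is at most $4k$ and $n-t+1\ge n/4$. The schedule is therefore oblivious and $\theta$-admissible with $\theta=16k\Lambda/n$, which satisfies (2.9). $\blacksquare$

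## 3. Limits of Parallelism

We first consider two oblivious schedules from [6], with $k$ dividing $m$. In the **modified synchronous** schedule the updates form consecutive batches of $k$, and each misses the others in its batch. In the **synchronous** schedule each processor performs $m/k$ updates serially and misses all updates of the other processors.

**3.1 Instability Theorem** Let $1<\Lambda<n$, $\alpha=(\Lambda-1)/(n-1)$ and $M=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^T$. Let $q=-Mz^*$ with $z^*>0$. Run Algorithm 2.1 with fixed $m$ and either

(a) the modified synchronous schedule, with $\omega k(\Lambda-1)>2(n-1)$, or

(b) the synchronous schedule, with $k\ge3$ and $8\le\omega(\Lambda-1)\le n-1$.

Then there is $\zeta$ with $|\zeta|>1$ such that, for each $i$ and all sufficiently small $\delta>0$, the starting point $z^0=z^*+\delta\mathbf 1$ gives $E\Delta(z^i)\ge\zeta^{2i}\Delta(z^0)$.

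**Proof** For small $\delta$ the projection is inactive during the first $i$ sweeps, so each sweep multiplies the error $z-z^*$ by a matrix $T_\pi$. The matrix $ET_\pi$ commutes with all permutation matrices. Hence $(ET_\pi)\mathbf 1=\zeta\mathbf 1$ for some $\zeta$, and $E(z^i-z^*)=\zeta^i\delta\mathbf 1$. By Jensen's inequality it suffices to show that $|\zeta|>1$.

Apply the linear sweep to the error $\mathbf 1$. A component not yet updated has residual $G=1-\alpha+\alpha\Sigma$, where $\Sigma$ is the sum of the error components that it sees. Initially $G=\Lambda$. An update that reads $G$ contributes $-\omega\alpha G$ to this quantity. The final value of $G$ is therefore
$$\Lambda(1-\omega\alpha k)^{m/k}\ \text{ in case (a)},\qquad\Lambda\Big(1-k\big(1-(1-\omega\alpha)^{m/k}\big)\Big)\ \text{ in case (b)}.$$
In case (a), $\omega\alpha k>2$. In case (b), $\omega\alpha\le1$ and $\omega\alpha m\ge4$, so
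$$k\big(1-(1-\omega\alpha)^{m/k}\big)\ge k(1-e^{-4/k})\ge3(1-e^{-4/3})>2.$$
In both cases the final value exceeds $\Lambda=1-\alpha+\alpha n$ in modulus. It also equals $1-\alpha+\alpha n\zeta$. Hence $|\zeta|>1$. $\blacksquare$

**3.2 Remark** We draw two conclusions.

(i) Let $\omega\Lambda\ge32$, let $k=\lceil4n/(\omega\Lambda)\rceil$, and let $m$ be a multiple of $k$ in $[n/2,3n/4]$. Then case (a) applies, and its schedule satisfies inequality (2.4) with $32/\omega$ in place of $\theta$. So for fixed $\omega$, the oblivious delay bound in Theorem 2.8(b) is optimal up to a constant factor. For smaller $\Lambda$ that bound is already of order $n$.

(ii) Take $\omega=1$, $\Lambda=9$ and $n$ large. The synchronous schedule is unstable on three processors, while Corollary 2.10 allows a number proportional to $n$. In this sense the advantage of prompt substitution anticipated in [6, Remark 2.5] is unbounded.

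The factor $n-t+1$ in (2.4) cannot be replaced by $n$ for nonanticipating schedules. Near the end of a full sweep the remaining components are known, and the timing can exploit this.

**3.3 Theorem on Full Sweeps without Taper** Let $\omega=1$ and $m=n$. For every $c>0$ there are a solvable problem (2.1), a point $z^0$ and a nonanticipating schedule with all delays at most $n/(c\Lambda^2)$, such that $E\Delta(z^1)\ge c\Delta(z^0)>0$.

**Proof** Let $j\ge10$ be a large multiple of 5 and put $\beta=j^{-3}$. Let $N$ be a power of 2, large in terms of $j$, and let $Q$ be a Hadamard matrix of order $N$. In $R^{2N}$ define two orthonormal families
$$v_i=(e_i,0),\qquad g_l=\big(\beta N^{-1/2}Q_l,\ (1-\beta^2)^{1/2}e_l\big),\qquad 1\le i,l\le N.$$
Let $M$ be the Gram matrix of the $v_i$, called singles, together with $j$ copies of each $g_l$, called group $l$. Then $n=(j+1)N$ and $\Lambda\le j+1$. Put $\tau=10\lfloor\beta n/10\rfloor$. For large $j$ we have $\tau\le n/(c\Lambda^2)$.

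Let $q=-Mz^*$, with the components of $z^*$ so large that the projection never acts in the first sweep. Let $z^0-z^*$ equal $N^{-1/2}$ on the singles and zero elsewhere. Represent an error $z-z^*$ by the corresponding combination $y$ of the vectors above. Then $\Delta=\|y\|^2/2$, and initially $\|y\|=1$. An update with vector $v$ that reads $y$ adds $-(vy)v$. The schedule has three stages.

*Stage 1.* Perform the first $n-\tau$ updates serially. Their squares sum to at most 1, and the result $y'$ has $\|y'\|\le1$. The total steps taken in the separate groups have squares summing to at most $j$. So the numbers $v_iy'-N^{-1/2}$, over the unstarted singles, have squares summing to at most $\beta^2j$. Hence at most $4\beta^2jN\le\beta N/25$ of these singles have $v_iy'<N^{-1/2}/2$.

By a second moment calculation, with probability tending to 1 as $N\to\infty$ some group is wholly unstarted. Fix the first such group and call its vector $g$.

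*Stage 2.* Start the next $\tau/10$ updates and complete none. The number of singles among them, divided by $N$, tends to $\beta/10$ in probability. So with probability $0.9^j-o(1)$ they include no member of the chosen group, and at least $\beta N/20$ singles with $v_iy'\ge N^{-1/2}/2$. Assume this event; otherwise hold all remaining updates to the end.

Now complete either those updates of singles that raise $gy$ or those that lower it. The two outcomes differ by at least $\beta^2/40$, so one choice gives $|gy|\ge\beta^2/80$.

*Stage 3.* Complete the updates of the chosen group five at a time, as soon as five are in progress. Hold all other updates to the end. Each batch multiplies $gy$ by $-4$, so $|gy|$ reaches a value $G\ge4^{j/5}\beta^2/80$.

The held updates of other groups do not change $gy$. A held update of single $i$ has size at most $|v_iy'|+2G\beta N^{-1/2}$. Together these change $gy$ by at most $\beta+2\beta^2G$. So for large $j$ the final error has $\|y\|\ge G/2$.

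This schedule is nonanticipating and its delays are at most $\tau$. For large $N$, $E\Delta(z^1)$ is at least an absolute constant times $j^{-12}(0.9\cdot16^{1/5})^j$, which tends to infinity with $j$. Since $\Delta(z^0)=1/2$, the theorem follows. $\blacksquare$

Two questions remain open. The first is whether full sweeps need the taper when the schedule is oblivious, since the schedule of Theorem 3.3 is not. The second is whether the factor $\log n$ in $\Gamma$ is needed for nonanticipating schedules.
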